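# How Much Can Reduced Model Selection Save? Cost Bounds for Convex Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of computing an importance sampling proposal for a rare event from a hierarchy of score approximations with certified errors. Héas proposed to run each stage of the cross-entropy method with the cheapest approximation that certifies progress. We determine how far this principle can be improved when the models are black boxes with uniform error bounds, the input is log-concave, and the score has convex superlevel sets. Under regularity conditions on the score quantiles and on the hierarchy, the principle is optimal among all adaptive randomized algorithms, up to a factor depending on the dimension, the regularity constant and the target variance. The optimal cost is a sum over quantile levels of the price of resolving the gap to the next level. For Gaussian tails and regular hierarchies, one well-chosen model is therefore as good as the whole hierarchy, up to a constant. Without the regularity conditions, we prove a lower bound in every dimension. In dimension one it is sharp up to a logarithm of the cost ratio between models and a bounded number of high-fidelity evaluations. This logarithm is necessary: for two models, an exponential tail, a scalar input and a sufficiently rare event, we find the optimal cost up to an absolute constant.

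**Keywords.** Rare event simulation, importance sampling, cross-entropy method, certified error bound, model selection, oracle complexity.

## 1. Introduction

Plain Monte Carlo needs about $1/p_A$ evaluations of a score function to observe an event of probability $p_A$. Importance sampling (IS) removes this burden once a good proposal distribution is known. The cross-entropy (CE) method [1, 2] finds a proposal by passing through a sequence of increasingly rare events. When the score comes from a partial differential equation, this search can dominate the computation.

Reduced models make the search cheaper [3, 4]. Héas [5] uses their certified error bounds to select, at each stage, the first model of a hierarchy that is accurate enough to guarantee progress. He proves that, as the sample size tends to infinity, the usual bound on the number of stages is preserved. His analysis does not compare the total cost with that of other ways of using the hierarchy.

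The question addressed here is the following: can any algorithm do substantially better with the same models and the same error bounds? Existing analyses of surrogates for rare events and IS concern particular estimators [4–8]. Lower bounds over all algorithms are known for multi-fidelity optimization under smoothness assumptions [9, 10]. We know of none in terms of the quantities that govern the CE method, namely the quantiles of the score.

We answer the question for a log-concave input on $\mathbb R^d$ and a score with convex superlevel sets. Models are accessed through their values and uniform error bounds, and only model evaluations are charged. Let $t_j$ be the level exceeded with probability $2^{-j}$, and let $p_A=2^{-J}$. Let $c(\Delta)$ be the price of the cheapest model with error at most $\Delta/2$.

- Suppose that the gaps $t_{j+1}-t_j$ are almost nonincreasing without abrupt drops, and that $c$ is doubling. Then every algorithm that returns a proposal of bounded relative variance pays, in the worst case, a constant times $\sum_{j\le J}c(t_{j+1}-t_j)$. In fixed dimension, a finite-sample variant of the selection method attains this cost without knowing the quantiles (Theorem 1).
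- For arbitrary quantiles and hierarchies, the price of a model must be multiplied by the ratio of tail probabilities across its error band. This gives a lower bound in every dimension. For $d=1$, it is attained up to a factor logarithmic in the ratio $R$ of the extreme prices, plus a bounded number of high-fidelity evaluations (Theorem 2).
- For two models, equally spaced quantiles and large $J$, we determine the optimal cost up to an absolute constant if $d=1$, and up to $O_d(\log^2 2R)$ in general. For $d=1$, the optimal algorithm can gain a factor of order $\log R$ over the level-by-level rule of Theorem 2 (Theorem 3).

Section 2 sets up the problem and Section 3 recalls existing methods. Section 4 describes our algorithm. Section 5 states and proves the results, with two auxiliary proofs deferred to the appendices. Section 6 gives examples and Section 7 concludes.

## 2. Rare Event Estimation with Priced Models

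The input law $\mu$ has a log-concave density $f$ on $\mathbb R^d$, which we take upper semicontinuous. This includes all nondegenerate Gaussian laws. The score $\phi:\mathbb R^d\to\mathbb R$ has closed convex superlevel sets $L(t)=\{\phi\ge t\}$. The rare event is $A=L(\gamma^\star)$.

### 2.1. First Ingredient: Levels and Proposals

We take $p_A=\mu(A)=2^{-J}$ with $J\ge2$. The score *has levels* $\mathbf t=(t_1<\dots<t_{J+1})$ if $t_J=\gamma^\star$ and the sets $A_j=L(t_j)$ satisfy
$$\mu(A_j)=2^{-j},\qquad 1\le j\le J+1 .$$
These are the levels of an ideal CE method that retains half of its samples at each stage. We write $\Delta_j=t_{j+1}-t_j$ for $1\le j\le J$, and $\Delta_{\min}=\min_j\Delta_j$. By convention, $t_j=t_{J+1}$ for $j>J+1$.

The IS estimator with $N$ samples from a proposal $\nu$ has squared coefficient of variation $V(\nu)/N$, where
$$V(\nu)=\frac1{p_A^2}\int_A\frac{d\mu}{d\nu}\,d\mu-1 .$$
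We set $V(\nu)=\infty$ if $\nu$ does not dominate $\mu$ on $A$. A direct computation and the Cauchy–Schwarz inequality give, respectively,
$$V(\mu(\cdot\mid D))=\frac{\mu(D)}{p_A}-1\quad\text{if }A\subseteq D,\qquad\qquad \nu(A)\ge\frac1{1+V(\nu)} .\tag{1}$$

### 2.2. Second Ingredient: a Certified Hierarchy

We are given Borel functions $\phi^{(1)},\dots,\phi^{(K+1)}$ such that
$$\sup_x|\phi^{(k)}(x)-\phi(x)|\le\alpha_k,\qquad \alpha_1>\dots>\alpha_{K+1}=0 .$$
The last one is the high-fidelity score. The others need not be continuous or have convex superlevel sets. One evaluation of $\phi^{(k)}$ costs $c_k$, with $0<c_1<\dots<c_{K+1}$. We put
$$R=c_{K+1}/c_1,\qquad c(\Delta)=\min\{c_k:2\alpha_k\le\Delta\} .$$
An *instance* is a score together with such a hierarchy.

### 2.3. Third Ingredient: the Minimax Cost

An algorithm knows $\mu$, $\gamma^\star$, the $\alpha_k$ and the $c_k$. It chooses queries $(x,k)$ adaptively, possibly at random. For each query it pays $c_k$ and receives $\phi^{(k)}(x)$. It eventually returns a proposal $\nu$. All other computations are free.

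Fix $S\ge1$. An algorithm is *admissible* for $\mathbf t$ if $V(\nu)\le S$ with probability at least $3/4$ on every instance with levels $\mathbf t$. The *minimax cost* $\mathcal C^\star$ is the infimum, over admissible algorithms, of the worst expected cost on these instances. An admissible algorithm may be designed with full knowledge of $\mathbf t$. Throughout,
$$r=\lceil\log_2(12(1+S))\rceil .$$

## 3. State-of-the-Art Recipes

The standard CE method [1, 2] samples the current proposal, keeps the points whose score exceeds an empirical quantile, and fits a new proposal to them by weighted maximum likelihood. All its evaluations use the high-fidelity model. The pre-conditioned method [4] runs this procedure once for each model, starting each run from the result of the previous one.

The selection method [5] makes a single pass through the levels. At each stage it lowers the empirical quantile of $\phi^{(k)}$ by twice the error bound, so that no point which the exact score would retain is lost. It increases $k$ when the bound is too large to certify a higher level. Error bounds are used in a similar way in [11] to decide where a finer model is needed.

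## 4. Recipe for Selecting Models with a Finite Sample

We apply the selection principle to the proposals $\mu(\cdot\mid B)$ with $B$ convex. This family contains the zero-variance distribution of every level. Its maximum likelihood fit is obtained by taking for $B$ the convex hull of the retained points. A hull can miss the part of a level set that contains the later levels, so we enlarge it.

### 4.1. Enlarged Hulls

Inclusions in an enlarged hull are understood after intersection with $\{f>0\}$. The following lemma is proved in Appendix A.

**Lemma 1.** *There are a constant $\Gamma\ge1$, depending only on $d$, and an explicit map $H\mapsto H^\dagger$ from convex polytopes to Borel sets, with the following properties.*

*i) $\mu(H^\dagger)\le\Gamma\mu(H)$.*

*ii) Every closed convex set $B$ with $\mu(B)>0$ contains simplices $T_0,\dots,T_d$, each of measure at least $\mu(B)/\Gamma$, such that every polytope $H$ meeting all of them satisfies $B\subseteq H^\dagger$ and $\mu(H)\ge\mu(B)/\Gamma$.*

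Call a finite set $Z$ an *$\epsilon$-design* of $D$ if it meets every simplex $T$ with $\mu(T\cap D)\ge\epsilon\mu(D)/\Gamma$. Simplices have finite VC dimension. By the $\epsilon$-net theorem [12, 13], a sample of $O_d(\epsilon^{-1}\ln(2/\epsilon\delta))$ independent points from $\mu(\cdot\mid D)$ is therefore an $\epsilon$-design with probability at least $1-\delta$.

In particular, designs of size $m(\epsilon)=O_d(\epsilon^{-1}\ln(2/\epsilon))$ exist, and choosing one requires no model evaluation. If $Z$ is an $\epsilon$-design of $D$ and $B$ is closed and convex, Lemma 1 gives
$$B\subseteq D,\quad \mu(B)\ge\epsilon\mu(D),\quad Z\cap B\subseteq H\quad\Longrightarrow\quad B\subseteq H^\dagger,\quad \mu(H)\ge\mu(B)/\Gamma .\tag{2}$$

### 4.2. The Algorithm

Once $\phi^{(k)}$ has been evaluated on $Z$, we form a certified hull and a relaxed hull:
$$H^-(t)=\operatorname{conv}\{z\in Z:\phi^{(k)}(z)\ge t+\alpha_k\},\qquad H^+(t)=\operatorname{conv}\{z\in Z:\phi^{(k)}(z)\ge t-\alpha_k\} .$$
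They take finitely many values as $t$ varies. The error bound and convexity give
$$Z\cap L(t+2\alpha_k)\subseteq H^-(t)\subseteq L(t),\qquad Z\cap L(t)\subseteq H^+(t)\subseteq L(t-2\alpha_k).\tag{3}$$

**Algorithm 1** (selection with enlarged hulls). Put $\eta=1/(4\Gamma^2)$ and $\epsilon=\eta/(4\Gamma)$.

1. Set $D=\mathbb R^d$ and $s=-\infty$.
2. While $s<\gamma^\star$, perform the following stage.
   - **2.1.** Choose an $\epsilon$-design $Z$ of $D$ with at most $m(\epsilon)$ points.
   - **2.2.** For $l=0,1,\dots$, take the largest $k$ with $c_k\le2^lc_1$ and evaluate $\phi^{(k)}$ on $Z$. Stop as soon as some real $t\in[s,\gamma^\star]$ satisfies both
   $$\mu(H^-(t))\ge\max\{\epsilon\,\mu(D),\ \eta\,\mu(H^+(t)^\dagger)\},\tag{4}$$
   $$t=\gamma^\star\quad\text{or}\quad\mu(H^+(t)^\dagger)\le\mu(D)/2 .\tag{5}$$
   - **2.3.** Set $D=H^+(t)^\dagger$ and $s=t$.
3. Return $\nu=\mu(\cdot\mid D)$.

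The relaxed threshold and the rule of refining until progress is certified come from [5]. The enlargement and the tests (4)–(5) make the certificate valid for a sample size independent of $p_A$.

## 5. Cost Analysis

### 5.1. Assumptions

Our first lower bound uses two conditions involving a constant $\theta\ge2$.

**Assumption A.** $\Delta_i\le\theta\Delta_j$ for all $i,j\in\{1,\dots,J\}$ with $i\ge j-1$.

Thus the gaps are almost nonincreasing and do not collapse in a single step. This holds for a Gaussian score, where $\Delta_j\asymp j^{-1/2}$. It also holds for exponential and uniform scores.

**Assumption B.** $c(\Delta)\le\theta\,c(2\Delta)$ for all $\Delta\ge\Delta_{\min}$.

It suffices that $\alpha_{k+1}\le\alpha_k/2$ and $c_{k+1}\le\theta c_k$ whenever $2\alpha_k>\Delta_{\min}$. This allows prices that are polynomial in $1/\alpha_k$ or in $\ln(1/\alpha_k)$.

### 5.2. Previous Results

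Under assumptions on the proposal family, Héas [5] proves two statements in the limit of infinite sample size. His method satisfies the iteration bound of the standard method [2]. Moreover, when the family contains the relevant zero-variance distribution, his relaxed set gives the smallest variance among the feasible sets for the selected model. Neither statement bounds from below the cost of other algorithms.

The closest lower bounds concern optimization. Fiegel, Gabillon and Valko [9] bound the minimax regret for functions that are locally smooth with respect to a given hierarchical partition. They treat several families of cost functions and attain the rates up to logarithmic factors. De Montbrun and Gerchinovitz [10] nearly characterize the cost of certifying a maximizer of a Lipschitz function, by a sum over scales of packing numbers times prices. Our first bound is also a sum of prices. However, there is no modulus of smoothness or given partition here, and the level sets may be unbounded or arbitrarily elongated.

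### 5.3. Our Results

All statements refer to the setting of Section 2.

**Theorem 1.** *There are constants $S_d$ and $C_d$, depending only on $d$, such that the following holds.*

*i) On every instance with levels $\mathbf t$, Algorithm 1 returns a proposal with $V(\nu)\le S_d$ at cost at most $C_d\sum_{j=1}^Jc(\Delta_j)$.*

*ii) Under Assumptions A and B, and if $J>r$, then*
$$\mathcal C^\star\ge\frac1{C(\theta,S)}\sum_{j=1}^Jc(\Delta_j),$$
*where $C(\theta,S)$ depends only on $\theta$ and $S$.*

For $S\ge S_d$ the two bounds match. Algorithm 1 does not know the intermediate levels, whereas the lower bound applies even to algorithms that do.

**Corollary 1.** *Suppose that Assumptions A and B hold, that $S\ge S_d$ and $J>r$, and that $\Delta_{\lceil J/2\rceil}\le\theta\Delta_J$. Then $\mathcal C^\star\asymp J\,c(\Delta_{\min})$, with constants depending only on $d,\theta,S$. This order is attained with a single model.*

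For general levels and hierarchies, define for $1\le j\le J$
$$w_k(j)=\sup\{n\ge0:t_{j+n}-t_j\le2\alpha_k\},\qquad\kappa_j=\min_kc_k2^{w_k(j)} .$$
The number $w_k(j)$, possibly infinite, counts the halvings of probability that fit into the error band of model $k$. A related ratio of tail probabilities serves as a sampling cost criterion in [6]. Note that $\kappa_j\le c_{K+1}$.

**Theorem 2.** *For all levels, all hierarchies and every dimension,*
$$\mathcal C^\star\ge\frac{2^{-10}}{1+\lceil\log_2R\rceil}\sum_{j=1}^{J-r}\kappa_j .$$
*If $d=1$, then $\mathcal C^\star\le9\sum_{j=1}^J\kappa_j$.*

The terms omitted from the lower bound amount to at most $r$ high-fidelity evaluations. The next result shows that each of the two bounds can give the true order.

**Theorem 3.** *Let $K=1$, $c_1=1$ and $c_2=R$. Let $t_j=j$ for $1\le j\le J+1$, and let $2\alpha_1=w$ be a positive integer. Put*
$$\Lambda=\frac1{w+1}\sum_{n=0}^w\min\{2^n,R\} .$$
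*For all $J$ sufficiently large in terms of $w$, $R$ and $S$:*

*i) $\mathcal C^\star\ge2^{-11}\Lambda J$ in every dimension;*

*ii) if $d=1$, then $\mathcal C^\star\le C\Lambda J$ for an absolute constant $C$;*

*iii) if $S\ge S_d$, then $\mathcal C^\star=O_d(\Lambda J\log^2 2R)$ in every dimension.*

All three lower bounds follow from one proposition, proved in Appendix B. A *rounding* is a family of Borel maps $q_k:\mathbb R\to\mathbb R$ with $|q_k(t)-t|\le\alpha_k$. Given a rounding, put
$$n_k(j)=\sup\{n\ge0:q_k\text{ is constant on }[t_j,t_{j+n}]\},\qquad\kappa_j(q)=\min_kc_k2^{n_k(j)} .$$

**Proposition 1.** *For every rounding $q$, we have $\mathcal C^\star\ge2^{-10}\sum_{j=1}^{J-r}\kappa_j(q)$. The bound already holds on a finite family of instances with continuous scores.*

### 5.4. Proof of Theorem 1

#### 5.4.1. First Statement: Cost of Algorithm 1

*Invariant.* We claim that at all times
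$$L(s)\subseteq D,\qquad\mu(L(s))\ge\eta\,\mu(D).\tag{6}$$
This is true initially. Suppose that $t$ is accepted in step 2.2. By (3) and (4), the set $L(t)\subseteq D$ has measure at least $\epsilon\mu(D)$. By (2) and (3), it follows that $L(t)\subseteq H^+(t)^\dagger$. Finally, (3) and (4) give $\mu(L(t))\ge\eta\,\mu(H^+(t)^\dagger)$. This proves (6).

*Cost of a stage.* Let $P=\mu(D)$ at the start of a stage. Define the index of the stage as the smallest $j\in\{1,\dots,J\}$ such that
$$t_j\ge s\qquad\text{and}\qquad2^{-j}\le P/(4\Gamma),\tag{7}$$
and as $j=J$ if there is none. In both cases $j\ge2$, $t_j\ge s$, and $j-1$ violates (7).

If $t_{j-1}<s$, then $2^{1-j}\ge\mu(L(s))\ge\eta P$. Otherwise $2^{1-j}>P/(4\Gamma)\ge\eta P$. Since also $A_j\subseteq D$, we obtain
$$\eta P/2\le2^{-j}\le P.\tag{8}$$

Consider a model with $2\alpha_k\le\min\{\Delta_{j-1},\Delta_j\}$. By (3), we have $Z\cap A_{j+1}\subseteq H^-(t_j)$ and $H^+(t_j)\subseteq A_{j-1}$. By (8), $\mu(A_{j+1})\ge\eta P/4\ge\epsilon P$. Hence (2) and Lemma 1 yield
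$$\mu(H^-(t_j))\ge\frac{2^{-j-1}}\Gamma\ge\epsilon P,\qquad\mu(H^+(t_j)^\dagger)\le\Gamma2^{1-j}=\frac1\eta\cdot\frac{2^{-j-1}}\Gamma .$$
So $t=t_j$ satisfies (4). It also satisfies (5), because either (7) holds and $\Gamma2^{1-j}\le P/2$, or $t_j=\gamma^\star$.

Step 2.2 therefore ends at the latest when $2^lc_1$ first reaches $c^*=\max\{c(\Delta_{j-1}),c(\Delta_j)\}$. The stage costs at most $4m(\epsilon)c^*$.

*Summation.* The measure $P$ is at least halved between consecutive stages. By (8), at most $2+\log_2(1/\eta)$ stages have the same index. Thus the algorithm terminates, at a total cost of at most
$$8m(\epsilon)\big(2+\log_2(1/\eta)\big)\sum_{j=1}^Jc(\Delta_j).$$
At termination, (1) and (6) give $V(\nu)\le S_d:=4\Gamma^2$. ∎

#### 5.4.2. Second Statement: Optimality

We use nested grids with a common random shift. For $k\le K$, let $h_k$ be the power of two in $(\alpha_k,2\alpha_k]$. Let $\xi$ be uniform on $[0,h_1)$. Define $q_k$ by mapping each cell $[\xi+lh_k,\xi+(l+1)h_k)$, $l\in\mathbb Z$, to its midpoint. Let $q_{K+1}$ be the identity. This is a rounding.

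Fix $j$, and assign model $k$ to group $i$, where $i\ge0$ is the smallest integer with $2\alpha_k\le2^i\Delta_j$. By Assumption B, a model of group $i$ satisfies
$$c_k\ge c(2^i\Delta_j)\ge\theta^{-i}c(\Delta_j).\tag{9}$$

Put $N_i=\lceil i\log_2\theta\rceil$. By Assumption A, $t_{j+N_i}-t_j\le\theta N_i\Delta_j$. For $i\ge1$, all grids of group $i$ are contained in the finest of them, whose mesh exceeds $2^{i-2}\Delta_j$. So the probability that some grid of group $i$ meets $(t_j,t_{j+N_i}]$ is at most $\theta N_i2^{2-i}$.

Choose $i_0$, depending only on $\theta$, so that these bounds sum to at most $1/2$ over $i>i_0$. With probability at least $1/2$, every model of every group $i>i_0$ then has $2^{n_k(j)}\ge\theta^i$. On that event, (9) gives $\kappa_j(q)\ge\theta^{-i_0}c(\Delta_j)$. Taking expectations, we find a value of $\xi$ for which
$$\sum_{j=1}^{J-r}\kappa_j(q)\ge\frac{\theta^{-i_0}}2\sum_{j=1}^{J-r}c(\Delta_j).$$

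The two assumptions also give $c(\Delta_{j+1})\le\theta^{\lceil\log_2\theta\rceil}c(\Delta_j)$. Restoring the last $r$ terms therefore multiplies the right-hand sum by at most a constant depending on $\theta$ and $S$. Proposition 1 completes the proof. ∎

#### 5.4.3. Proof of Corollary 1

For $j\ge\lceil J/2\rceil$ we have $\Delta_j\le\theta^2\Delta_J\le\theta^3\Delta_{\min}$. By Assumption B, at least half of the terms $c(\Delta_j)$ are then comparable to the largest one, $c(\Delta_{\min})$. This gives the order of $\mathcal C^\star$. By Section 5.4.1, the model of price $c(\Delta_{\min})$ passes step 2.2 at every stage, and there are $O_d(J)$ stages. So that model can be used alone. ∎

### 5.5. Proof of Theorem 2

*Lower bound.* Let $n=\lceil\log_2R\rceil$. Among the residue classes of $\{1,\dots,J-r\}$ modulo $n+1$, choose one on which the sum of the $\kappa_j$ is largest.

For fixed $k$ and for $j$ in this class, the intervals $[t_j,t_{j+\min\{w_k(j),n\}}]$ are disjoint and have length at most $2\alpha_k$. Let $q_k$ map each of them to its midpoint and be the identity elsewhere. For $j$ in the class,
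$$c_k2^{n_k(j)}\ge\min\{c_k2^{w_k(j)},\,c_kR\}\ge\kappa_j,$$
because $c_kR\ge c_{K+1}\ge\kappa_j$. Proposition 1 gives the bound.

*Upper bound.* For $d=1$, the distribution function maps the interior of the support of $\mu$ homeomorphically onto $(0,1)$. We may thus take $\mu$ uniform on $A_0=(0,1)$, discarding query points outside this interval. For $j\ge1$, the set $A_j$ is an interval of length $2^{-j}$ containing at least one of its endpoints. It therefore meets every grid of mesh $2^{-j}$.

Given $u\in A_{j-1}$, we find a point of $A_j$ by the following *elementary step*. Choose a model $k$ with $w=w_k(j)<\infty$, which implies $j+w+1\le J+1$. Evaluate it on a grid of mesh $2^{-j-w-1}$ in $[u-2^{1-j},u+2^{1-j}]$. This takes at most $9\cdot2^w$ evaluations. One grid point lies in $A_{j+w+1}$. Hence the grid point that maximizes $\phi^{(k)}$ has score at least $t_{j+w+1}-2\alpha_k>t_j$.

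Start from $u=1/2$ and use at each step a model attaining $\kappa_j$. We reach a point $u\in A$ at cost at most $9\sum_j\kappa_j$. By (1), conditioning $\mu$ on $[u-2^{-J},u+2^{-J}]$ gives $V(\nu)\le1$. ∎

### 5.6. Proof of Theorem 3

#### 5.6.1. First Statement: Lower Bound

Let $q_1$ map each interval $[l(w+1),l(w+1)+w]$, $l\in\mathbb Z$, to its midpoint and be the identity elsewhere. Then $n_1(j)\ge w-(j\bmod(w+1))$. Any $w+1$ consecutive terms $\kappa_j(q)$ therefore sum to at least $(w+1)\Lambda$. Proposition 1 gives $\mathcal C^\star\ge2^{-10}(J-r-w)\Lambda$, which suffices when $J\ge2(r+w)$. ∎

#### 5.6.2. Second Statement: an Optimal Algorithm

The algorithm rests on an alternative. If the points that certify progress are numerous, a small random sample finds one. If they are scarce, we can afford to explore around all those found on a grid, and one exploration gains many levels at once.

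Let $g$ be the number of integers $0\le i\le w$ with $2^i>R$. Then
$$(w+1)\Lambda\ge gR+2^{w-g}.\tag{10}$$
If $g>w/8$, then $\Lambda\ge R/16$, and the bound $9RJ$ from Theorem 2 suffices. Assume now that $g\le w/8$. Then (10) gives $2^{3w/4}=O(\Lambda)$.

We work on $(0,1)$ as in Section 5.5. Put $n=\lfloor w/4\rfloor$ and $\psi=\phi^{(1)}+w/2$, so that $\phi\le\psi\le\phi+w$. A *round* starts from a point $u\in A_j$, initially with $j=0$. Put
$$v=j+w+1,\qquad U=\{\psi\ge v\},\qquad W=[u-2^{-j},u+2^{-j}] .$$
Rounds are performed as long as $v+n\le J+1$. We have $A_v\subseteq U\subseteq A_{j+1}\subseteq W$.

- **(a)** Evaluate $\psi$ at $4^n$ independent uniform points of $W$. If one lies in $U$, end the round with this point of $A_{j+1}$.
- **(b)** Otherwise, perform $g$ elementary steps with the high-fidelity model to obtain $u'\in A_{j+g}$. Evaluate $\psi$ on a grid of mesh $2^{-v}$ in $[u'-2^{-j-g},u'+2^{-j-g}]$, with a fresh uniform shift. Let $Y$ be the set of grid points in $U$.
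- **(c)** For every $y\in Y$, evaluate $\psi$ on a grid of mesh $2^{-v-n}$ in $[y-2^{-v},y+2^{-v}]$. End the round with the point of these grids that maximizes $\psi$.

In (b), some $y\in Y$ lies in $A_v$. Its grid in (c) meets $A_{v+n}$. The selected point therefore has $\psi\ge v+n$ and lies in $A_{j+n+1}$. Thus a round that reaches (b) gains $n+1$ levels.

Let $\pi=|U|/|W|$, where $|\cdot|$ denotes length. Conditionally on the previous rounds, step (b) is reached with probability $(1-\pi)^{4^n}$. Given that it is reached, $Y$ has expected cardinality at most $2^v|U|=2^{w+2}\pi$. Each grid in (c) has at most $3\cdot2^n$ points. Since $\pi(1-\pi)^N\le1/N$, steps (a) and (c) together have expected cost at most
$$4^n+12\cdot2^{w+n}\,\pi(1-\pi)^{4^n}\le4^n+12\cdot2^{w-n}=O(2^{3w/4})=O(\Lambda).$$
There are at most $J$ rounds, so these steps contribute $O(\Lambda J)$.

By (10), step (b) costs at most $9gR+2^{w-g+2}+1\le9(w+1)\Lambda$. It is executed at most $J/(n+1)\le4J/(w+1)$ times, so it contributes at most $36\Lambda J$.

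After the last round, fewer than $2w$ levels remain. High-fidelity elementary steps cross them at cost at most $18wR$, which is $O(\Lambda J)$ once $J\ge wR$. We return the proposal of Section 5.5. ∎

#### 5.6.3. Third Statement: Arbitrary Dimension

Keep $\psi=\phi^{(1)}+w/2$, put $\epsilon'=2^{-w-1}/\Gamma$, and start with $D=\mathbb R^d$. For $v=w+1,\dots,J-1$, evaluate $\psi$ on an $\epsilon'$-design $Z$ of $D$. Then replace $D$ by $H^\dagger$, where $H=\operatorname{conv}\{z\in Z:\psi(z)\ge v\}$.

We have $Z\cap A_v\subseteq H\subseteq A_{v-w}$. By induction, using (2) and Lemma 1, the set $D$ at the start of step $v$ satisfies $A_v\subseteq D$ and $\mu(D)\le\Gamma2^{w+1-v}$.

Perform a last step, with $v=J$ and with $\phi$ in place of $\psi$. Conditioning $\mu$ on the resulting set gives $V(\nu)\le\Gamma\le S_d$. The total cost is $O_d((w+1)2^w(J+R))$. Algorithm 1 costs $O_d(RJ)$, so for large $J$,
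$$\mathcal C^\star=O_d\big(J\min\{R,(w+1)2^w\}\big).$$
If $w\le2\log_2R$, this minimum is at most $(w+1)^2\Lambda=O(\Lambda\log^2 2R)$. Otherwise $g\ge w/2$, and (10) gives $R\le4\Lambda$. ∎

## 6. Examples

**Gaussian tails.** If $\phi(X)$ is Gaussian, then $\Delta_j\asymp j^{-1/2}$, and Corollary 1 applies to every hierarchy satisfying Assumption B. In fixed dimension, for prices $c(\Delta)\asymp\Delta^{-\sigma}$ with $\sigma>0$, it gives
$$\mathcal C^\star\asymp\big(\ln(1/p_A)\big)^{1+\sigma/2}.$$
The saving over the high-fidelity model can be large. Up to a constant, however, all of it comes from identifying one suitable reduced model. The experiments of [5] likewise show little gain beyond a two-model hierarchy, although the score used there is not known to satisfy our hypotheses.

**Bounded scores.** If $\phi(X)$ is uniform, then $\Delta_j\asymp2^{-j}$. With the same prices, the sum in Theorem 1 is geometric and $\mathcal C^\star\asymp c(\Delta_{\min})$. Selection now saves a factor of order $\ln(1/p_A)$ over using the last model at every level.

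**Two models with a large cost ratio.** For $d=1$ and large $J$, Theorem 3 gives the following orders for the cost per level.

| Width of the error band | Rule of Theorem 2 | Optimal algorithm |
|---|---|---|
| $w\le\log_2R$ | $2^w$ | $2^w/w$ |
| $\log_2R\le w\le2\log_2R$ | $R$ | $R\,(1+w-\log_2R)/w$ |
| $w\ge2\log_2R$ | $R$ | $R$ |

At $w=\log_2R$, the lower bound of Theorem 2 has the true order. In the last row its upper bound has the true order, and no use of the reduced model saves more than a constant factor. In the middle row, the reduced model is never the cheaper choice for an elementary step, yet it can still save a factor of order $\log R$.

## 7. Conclusion

For convex superlevel sets under a log-concave input in fixed dimension, and under Assumptions A and B, selecting the cheapest model that certifies progress is optimal up to a constant. Without these assumptions, and for a scalar input, the level-by-level rule of Theorem 2 can be improved by a factor of order $\log R$ and no more, apart from a bounded number of high-fidelity evaluations.

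The lower bounds concern methods that use only model values and error bounds. They do not exclude gains from the analyticity of a particular equation or from online enrichment of a reduced basis. The constants in our upper bounds grow rapidly with $d$. We do not know whether the one-dimensional upper bounds of Theorems 2 and 3 hold in every fixed dimension.

## Appendix A. Proof of Lemma 1

We write $|\cdot|$ for Lebesgue measure. The sets $\{f\ge a\}$, $a>0$, are compact and convex. For a closed convex set $B$ with $\mu(B)>0$, let $f_B=\max_Bf$, let $o_B$ be a maximizer, and put $C_B=B\cap\{f\ge f_B/e\}$. Log-concavity along the segment $[o_B,x]$ shows that, for $\lambda\ge1$,
$$x\in B,\quad f(x)\ge e^{-\lambda}f_B\quad\Longrightarrow\quad x\in o_B+\lambda(C_B-o_B).\tag{11}$$
Splitting $B$ according to the integer part of $\ln(f_B/f)$, we obtain
$$e^{-1}f_B|C_B|\le\mu(B)\le f_B|C_B|\sum_{n\ge1}n^de^{1-n}.\tag{12}$$

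**Definition of the enlargement.** If $\mu(H)=0$, put $H^\dagger=\emptyset$. Otherwise let
$$E=C_H-C_H,\qquad\beta=d\,2^{d+1},\qquad\lambda(x)=2+\ln\big(f_H/f(x)\big),$$
and define
$$H^\dagger=\{x:\ 0<f(x)\le ef_H,\ \ x\in o_H+4\beta\lambda(x)^2E\}.$$

**Statement i).** On $H^\dagger$ we have $\lambda\ge1$. The part where $n\le\lambda<n+1$ has measure at most $e^{2-n}f_H\,(4\beta(n+1)^2)^d\,|E|$. The Rogers–Shephard inequality [14] states that $|C-C|\le\binom{2d}{d}|C|$ for every convex body $C$. With (12), it gives $f_H|E|\le4^de\,\mu(H)$. Summing over $n\ge1$ proves i).

**Statement ii).** Let $T=\operatorname{conv}(v_0,\dots,v_d)$ be a simplex of maximal volume in $C_B$. Barycentric coordinates are ratios of signed volumes. Hence the coordinates of a point of $C_B$ with respect to a nondegenerate simplex $T'\subseteq C_B$ have absolute value at most $|T|/|T'|$. Taking $T'=T$ places $C_B$ in a parallelotope and gives $|C_B|\le2^dd!\,|T|$.

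Put $T_i=v_i+\frac14(T-v_i)$. Choose $y_i\in H\cap T_i$ and let $T'=\operatorname{conv}(y_0,\dots,y_d)$, so that $T'\subseteq H\cap C_B$.

Let $M$ be the matrix whose rows are the barycentric coordinates of the $y_i$ in $T$. It is stochastic, with diagonal entries at least $3/4$. Thus $\|M-I\|_\infty\le1/2$, and all its eigenvalues have modulus at least $1/2$. It follows that $|T'|=|\det M|\,|T|\ge2^{-d-1}|T|$. The bound on barycentric coordinates then gives
$$C_B\subseteq y_0+\beta(T'-T').\tag{13}$$

Each of $T_0,\dots,T_d,T'$ occupies a fraction of the volume of $C_B$ that is bounded below in terms of $d$. By (12), each has measure at least $\mu(B)/\Gamma$ if $\Gamma$ is large enough. In particular, $\mu(H)\ge\mu(B)/\Gamma$.

It remains to show that every $x\in B$ with $f(x)>0$ lies in $H^\dagger$. Since $T'\subseteq H\cap C_B$, we have $f(x)\le f_B\le ef_H$. Write $\lambda=\lambda(x)\ge1$. Then $f(x)=e^{2-\lambda}f_H\ge e^{-\lambda}f_B$, so (11) gives $x\in o_B+\lambda(C_B-o_B)$.

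On $T'$ we have $f\ge f_B/e\ge f(x)/e\ge e^{-\lambda}f_H$. Applying (11) to $H$ gives $T'\subseteq o_H+\lambda(C_H-o_H)$. Hence $y_0\in o_H+\lambda E$ and $T'-T'\subseteq\lambda E$. By (13),
$$o_B\in o_H+(1+\beta)\lambda E,\qquad C_B-o_B\subseteq2\beta\lambda E .$$
Consequently
$$x\in o_H+\big((1+\beta)\lambda+2\beta\lambda^2\big)E\subseteq o_H+4\beta\lambda^2E .\qquad∎$$

## Appendix B. Proof of Proposition 1

Hiding a bit string that must be discovered from left to right is a standard device in query lower bounds; see [15, 16]. Here the queries have different prices, and one query may cross many levels. We therefore charge each query to the layer in which it falls.

**The instances.** Let $b_1,\dots,b_{J+1}$ be independent fair bits. Define intervals $I_j=[a_j,a_j+2^{-j}]$ by
$$a_0=0,\qquad a_{j+1}=a_j+2^{-j}\,\frac{1+2b_{j+1}}8 .$$
Each $I_{j+1}$ lies in the interior of $I_j$. Put $t_0=t_1-1$. Let $\chi_b$ be the continuous function on $[0,1]$ that equals $t_j$ at both endpoints of $I_j$, for $0\le j\le J+1$, and is affine between consecutive endpoints.

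Let $F$ be the distribution function of the first coordinate under $\mu$, and set
$$\phi_b(x)=\chi_b(F(x_1)),\qquad\phi_b^{(k)}=q_k\circ\phi_b .$$
The score is continuous and at most $t_{J+1}$. Its superlevel sets are convex, and $A_j=\{x:F(x_1)\in I_j\}$. So this is an instance with levels $\mathbf t$.

Given $b_1,\dots,b_j$, the endpoint $a_{j+n}$ is uniform on $2^n$ points with spacing $2^{-j-n-1}$. At most three of the corresponding intervals contain a given point. Thus, for every $x$ and for $j+n\le J+1$,
$$\mathbb P(x\in A_{j+n}\mid b_1,\dots,b_j)\le3\cdot2^{-n}.\tag{14}$$

**The truncated run.** Fix an admissible algorithm. We may assume that it terminates almost surely on these instances, since otherwise its expected cost is infinite. Fix $1\le j\le J-r$ and write $\kappa=\kappa_j(q)$. Let $\mathcal F$ be generated by the random seed and $b_1,\dots,b_j$.

Run the algorithm with the same seed on the score $\min\{\phi_b,t_j\}$ and its roundings. This *truncated run* may be infinite, and it is $\mathcal F$-measurable. Call one of its queries *revealing* if the true instance gives it a different answer. The true run makes the same queries up to and including the first revealing one.

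A query outside $A_j$ is never revealing. A query $(x,k)$ with $x\in A_j$ can be revealing only if $n_k(j)<\infty$ and $x\in A_{j+n_k(j)}$. By (14),
$$\mathbb P\big((x,k)\text{ is revealing}\mid\mathcal F\big)\le3\cdot2^{-n_k(j)}\le3c_k/\kappa .\tag{15}$$

**A revealing query is necessary.** On the event that the truncated run terminates, let $\nu'$ be its output. By (14), $\mathbb E[\nu'(A)\mid\mathcal F]\le3\cdot2^{-r}$ on this event. By (1) and Markov's inequality, the probability that the truncated run terminates with $V(\nu')\le S$ is at most $3(1+S)2^{-r}\le1/4$.

The true run succeeds with probability at least $3/4$, and the two runs coincide when no query is revealing. Therefore a revealing query exists with probability at least $1/2$.

**The cost of a layer.** Let $G\in\mathcal F$ be the event that the queries of the truncated run lying in $A_j$ have total cost greater than $\kappa/24$. Outside $G$, (15) bounds the conditional probability of a revealing query by $1/8$. Hence $\mathbb P(G)\ge3/8$.

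Condition on $\mathcal F$ and suppose that $G$ holds. List the queries of the truncated run that lie in $A_j$, stopping as soon as their total cost $Q$ exceeds $\kappa/24$.

- By (15), with probability at least $7/8$, no listed query before the last is revealing. The true run then makes all the listed queries.
- Since $r\ge4$, we have $j+5\le J+1$. By (14), the expected cost of the listed queries in $A_{j+5}$ is at most $3Q/32$. So this cost is at most $Q/2$ with probability at least $3/4$.

Both events occur with conditional probability at least $5/8$. The true run then spends at least $\kappa/48$ in $A_j\setminus A_{j+5}$. Its expected cost in this set is therefore at least
$$\frac38\cdot\frac58\cdot\frac{\kappa_j(q)}{48}=5\cdot2^{-10}\kappa_j(q).$$

Each point belongs to at most five of the sets $A_j\setminus A_{j+5}$. Summing over $j$ shows that the expected total cost, averaged over $b$, is at least $2^{-10}\sum_{j\le J-r}\kappa_j(q)$. The same bound then holds for at least one value of $b$. ∎
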